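# Linear substitutes for the canonical extension in lateral and integral convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local linear operators that commute with integer translations and turn real-valued discrete convex functions on $\mathbb Z^n$, $n\ge2$, into convex functions on $\mathbb R^n$. For the $C$-laterally convex functions, a box spline of width $2^{n-1}+1$ is the kernel of such an operator and is a convolution factor of every other kernel. For the integrally convex functions we prove that nonzero kernels exist in every dimension. All of them are divisible by the box spline with directions in $\{-1,0,1\}^n$, of width $3^{n-1}$, and every smooth compactly supported multiple of this spline is a difference of two of them. For $n\le3$ this spline is itself such a kernel.

**Mathematics Subject Classification (2020).** 39A12; 52A41; 41A15.

**Keywords.** Discrete convexity, lateral convexity, integral convexity, canonical extension, box splines.

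## 1. Introduction

Consider a rule which assigns a convex function $F$ on $\mathbb R^n$ to each discrete convex function $f$ on $\mathbb Z^n$. There are three things one would like it to satisfy:

(I) Interpolation: $F$ agrees with $f$ at the integer points.

(II) Linearity: $F$ depends linearly on $f$.

(III) Locality: $F(t)$ depends only on the values of $f$ within a fixed distance of $t$.

Favati and Tardella [6] defined integral convexity through the canonical extension, which has properties (I) and (III). On submodular functions it is the Lovász extension and has property (II) as well. In general it is not additive. Kiselman [9] determined when it is additive in two variables, and Murota and Shioura [12] showed that a sum of integrally convex functions need not be integrally convex. A recent survey is given by Murota and Tamura [13].

Samieinia [14] used the difference operators of Kiselman and Samieinia [10] to define the $C$-laterally convex functions. They form a convex cone of integrally convex functions, and for $n=2$ the two classes coincide. Tamura and Tsurumi [15] later studied the closely related directed discrete midpoint convex functions. The canonical extension is not additive even on the cone of [14], and we shall see that (I) and (II) are incompatible there. So we ask: if (I) is given up, is there a linear and local substitute for the canonical extension, and how local can it be?

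Dahmen and Micchelli [4] deduced convexity of box spline surfaces from conditions on their coefficients. Carnicer, Floater and Peña [3] studied linear convexity conditions for Bernstein–Bézier surfaces. Our sufficiency proofs borrow the basic method of this literature, which is to express second derivatives of a spline through second differences of its coefficients. There the spline is given and conditions on the coefficients are sought. Here the class of coefficients is given and all kernels are allowed to compete.

We consider real-valued functions, $n\ge2$, and operators that commute with integer translations. In Section 3 we solve the problem for $C$-lateral convexity. One box spline works and divides every kernel that works, so the least width of a nonzero kernel is exactly $2^{n-1}+1$.

In Section 4 we show that a single linear formula also produces a convex function from every integrally convex function, and hence from every sum of such functions. Its kernel has width $\exp(O(n^2\log n))$. Every kernel for this class is divisible by a box spline of width $3^{n-1}$, which itself works when $n\le3$. In Section 5 we prove that, in every dimension, no further divisibility is forced. As far as we know, the minimality results and the existence of a kernel for integral convexity with $n\geq 3$ are new. We do not determine the least width for integral convexity when $n\ge4$.

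## 2. Convexifying kernels

**2.1. Background.** Throughout, $n\ge2$ and functions on $\mathbb Z^n$ are real-valued. We write $D_af(x)=f(x+a)-f(x)$, and $\partial_a$ for the derivative along $a$.

A function $f$ is *$C$-laterally convex* [14] if
$$D_{e_k}D_cf\ge0\qquad\text{for all }k\text{ and all }c\in\{-1,0,1\}^n\text{ with }c_k=1.$$
Its *canonical extension* $\operatorname{can}(f)$ is obtained by taking the convex envelope of $f$ separately on each unit cube, and $f$ is *integrally convex* if $\operatorname{can}(f)$ is convex. By [6], this holds if and only if
$$2\operatorname{can}(f)\Big(\frac{x+y}2\Big)\le f(x)+f(y)\qquad\text{for all integer points with }\|x-y\|_\infty=2.\tag{1}$$
The same criterion is valid on an integer box. Both classes are invariant under integer translations and under permutations and sign changes of the coordinates.

**Definition 2.1.** A *kernel* is a continuous function $\varphi:\mathbb R^n\to\mathbb R$ with compact support. We put
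$$S_\varphi f(t)=\sum_{x\in\mathbb Z^n}f(x)\varphi(t-x),\qquad t\in\mathbb R^n.$$
The kernel is *convexifying* for a class of functions if $S_\varphi f$ is convex for every $f$ in the class. Its *width* is the largest diameter of the projection of its support on a coordinate axis.

For our two classes, this covers all rules that have properties (II) and (III) and commute with integer translations. Indeed, such a rule is $S_\varphi$, where $\varphi$ is the image of the function $\delta_0$. This image is continuous, because $\delta_0$ is the difference of the $C$-laterally convex functions $|x|^2+\delta_0$ and $|x|^2$.

For $u\ne0$, let $B_u$ be the uniform probability measure on the segment $[-u/2,u/2]$. Let $X=-X$ be a finite set of nonzero integer vectors. The *box spline* $M_X$ is the convolution of the measures $B_u$, with one factor for each pair $\pm u\in X$. Its support is the sum $Z_X$ of the corresponding segments. It is a continuous function if $X$ spans $\mathbb R^n$ after the removal of any one pair. Its integer translates add up to $1$ if $X$ contains a basis of $\mathbb Z^n$. For these facts see [1].

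With $R=(n-1)!$, we shall use the three sets
$$P=\{\pm e_1,\dots,\pm e_n\}\cup\{-1,1\}^n,\qquad T=\{-1,0,1\}^n\setminus\{0\},$$
$$U=\{u\in\mathbb Z^n\mid 0<\|u\|_\infty\le R+1\}.$$
Then $M_P$, $M_T$ and $M_U$ are kernels. Their widths are $2^{n-1}+1$, $3^{n-1}$, and at most $(R+1)(2R+3)^n$, respectively. The spline $M_P$ is the Zwart–Powell element for $n=2$ and the seven-direction box spline for $n=3$; see [8].

**2.2. Differentiation and division.** Since $\partial_aB_a=\delta_{-a/2}-\delta_{a/2}$, we have
$$\partial_a\Big(B_a*\sum_xf(x)\delta_x\Big)=\sum_xD_af(x)\,\delta_{x+a/2}.\tag{2}$$
Let $\eta\in C_c^\infty(\mathbb R^n)$ be nonnegative, and let $H$ be the Hessian of $(S_{M_X}f)*\eta=S_{M_X*\eta}f$ at a point $t$. For $a,b\in X$ with $a\ne\pm b$, two applications of (2) give
$$a^THb=\sum_x(D_aD_bf)(x)\,w_{a,b}(t-x),\tag{3}$$
where
$$w_{a,b}(t)=\big(M_{X\setminus\{\pm a,\pm b\}}*\eta\big)\Big(t-\frac{a+b}2\Big)\ge0.$$
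If all these Hessians $H$ are positive semidefinite and $M_X$ is continuous, then $S_{M_X}f$ is convex, as we see by letting $\eta$ approach $\delta_0$.

For necessary conditions we use the periodization $\Pi_b\psi=\sum_{k\in\mathbb Z}\psi(\cdot-kb)$. We let $h_b$ be the function on $\mathbb Z^n$ that equals $1$ on $\mathbb Zb$ and $0$ elsewhere.

**Lemma 2.2.** *Let $\varphi$ be a kernel and $b$ a nonzero integer vector. Suppose that $q:\mathbb Z^n\to\mathbb R$ has period $b$ and that $S_\varphi q$ and $S_\varphi(q+h_b)$ are convex. Then $\partial_b\Pi_b\varphi=0$.*

*Proof.* Both convex functions have period $b$, so they are constant on each line parallel to $b$. Their difference is $S_\varphi h_b=\Pi_b\varphi$. □

**Lemma 2.3.** *Let $X=-X$ be a finite set of primitive integer vectors, and let $\varphi$ be a kernel with $\partial_b\Pi_b\varphi=0$ for all $b\in X$. Then $\varphi=M_X*\mu$ for a compactly supported distribution $\mu$, which is smooth if $\varphi$ is smooth. If $\varphi\neq0$, the convex hull of its support contains a translate of $Z_X$.*

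*Proof.* Let $\psi$ be a compactly supported distribution with $\partial_b\Pi_b\psi=0$, and put
$$\mu=\sum_{k\ge0}(\partial_b\psi)\big(\cdot-(k+\tfrac12)b\big)=-\sum_{k<0}(\partial_b\psi)\big(\cdot-(k+\tfrac12)b\big).$$
The two expressions show that $\mu$ has compact support, and $\mu$ is smooth if $\psi$ is. We have
$$\partial_b(B_b*\mu)=\mu(\cdot+b/2)-\mu(\cdot-b/2)=\partial_b\psi.$$
As the supports are compact, $\psi=B_b*\mu$.

Suppose also that $\partial_c\Pi_c\psi=0$, where $c$ is not parallel to $b$. Then $\theta=\partial_c\Pi_c\mu$ satisfies $B_b*\theta=0$, and applying $\partial_b$ shows that $\theta$ has period $b$. But its support lies within a bounded distance of the line $\mathbb Rc$, so $\theta=0$. We may therefore remove the factors $B_b$ one after another.

The last assertion follows from the theorem of supports [7, Theorem 4.3.3]. It states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports. □

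For $b\in T$ with support $V=\{i\mid b_i\ne0\}$, we shall apply Lemma 2.2 to
$$q_b(x)=\sum_{i,j\in V,\ i<j}(b_ix_i-b_jx_j)^2+\sum_{j\notin V}x_j^2,$$
which has period $b$.

## 3. The smallest kernel for lateral convexity

**Theorem 3.1.** *The box spline $M_P$ is convexifying for the $C$-laterally convex functions. Every kernel that is convexifying for this class has the form $M_P*\mu$, with $\mu$ a compactly supported distribution. If the kernel is nonzero, the convex hull of its support contains a translate of $Z_P$. In particular the least width of a nonzero convexifying kernel is $2^{n-1}+1$.*

*Proof.* Let $f$ be $C$-laterally convex and take $X=P$ in (3). We get $e_k^THc\ge0$ for all $c\in\{-1,1\}^n$ with $c_k=1$. This says that
$$H_{kk}\ge\sum_{j\ne k}|H_{kj}|,\qquad k=1,\dots,n.\tag{4}$$
Hence $H$ is positive semidefinite, and $S_{M_P}f$ is convex.

For the converse, by Lemmas 2.2 and 2.3 it is enough to show that $q_b$ and $q_b+h_b$ are $C$-laterally convex for each $b\in P$. By symmetry we may take $b=e_1$ or $b=(1,\dots,1)$. Note that every second difference of $h_b$ is at least $-2$.

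Let $b=e_1$. The operator $D_{e_1}$ annihilates both $q_b$ and $h_b$. For $k\ge2$ and $c_k=1$ we have $D_{e_k}D_cq_b=2$.

Let $b=(1,\dots,1)$. For $c\in\{-1,0,1\}^n$ with $c_k=1$ we have
$$D_{e_k}D_cq_b=2\sum_{j\ne k}(1-c_j).$$
This is at least $2$ unless $c=b$, and $D_b$ annihilates both functions.

In each case the required inequalities follow. □

The operator also provides a linear way of passing to finer lattices.

**Corollary 3.2.** *If $f$ is $C$-laterally convex, then so is the function $x\mapsto(S_{M_P}f)(x/m)$ on $\mathbb Z^n$, for each positive integer $m$.*

*Proof.* By (4), $\partial_{e_k}\partial_c(S_{M_P}f*\eta)\ge0$ for all $c\in[-1,1]^n$ with $c_k=1$. Integrate over the parallelogram with sides $e_k/m$ and $c/m$, and let $\eta$ approach $\delta_0$. □

The next example shows that interpolation has to be given up, even if locality and translation invariance are not required.

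**Example 3.3.** Put $q_\pm(x)=(x_1\pm x_2)^2$ and $g(x)=\frac12(-1)^{x_1+x_2}$. The functions $q_\pm$ and $q_\pm+g$ are convex sequences in the variable $x_1\pm x_2$, so they are $C$-laterally convex.

Suppose that a linear operator $E$ gives a convex extension of each of these four functions. Then $Eq_\pm$ and $E(q_\pm+g)$ are bounded above on the line $\mathbb R(e_1\mp e_2)$, and hence are constant on all lines parallel to it. So $Eg$ is constant along both $e_1-e_2$ and $e_1+e_2$. This contradicts $g(0)\ne g(e_1)$.

## 4. Kernels for integral convexity

Integral convexity is not defined by linear inequalities. We shall show that it nevertheless implies a finite family of inequalities for second differences which is strong enough for (3).

**Lemma 4.1.** *If $f$ is integrally convex, then $D_uD_uf\ge0$ and $D_uD_{u\pm e_j}f\ge0$ for all $u\in\mathbb Z^n$ and all $j$.*

*Proof.* The first inequality follows from the convexity of $\operatorname{can}(f)$. For the second, the midpoint of $x$ and $x+2u\pm e_j$ is also the midpoint of the cube edge from $x+u$ to $x+u\pm e_j$. On that edge $\operatorname{can}(f)$ is affine, so convexity gives the result. □

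The corresponding conditions on a matrix resemble the hypermetric inequalities of [5], and we treat them by the geometry of numbers.

**Lemma 4.2.** *Let $H$ be a real symmetric matrix such that*
$$u^THu\ge\|Hu\|_\infty\qquad\text{for all }u\in\mathbb Z^n\text{ with }\|u\|_\infty\le R.\tag{5}$$
*Then $H$ is positive semidefinite, and its null space is spanned by integer vectors $u$ with $\|u\|_\infty\le R$.*

*Proof.* Suppose that $Hv=\lambda v$ with $v\ne0$ and $\lambda\le0$. Scale $v$ so that $v_k=\|v\|_\infty=1$ for some $k$. The open symmetric convex set
$$\Big\{u\in\mathbb R^n\ \Big|\ |u_k|<R+1,\ \sum_{i\ne k}|u_i-u_kv_i|<1\Big\}$$
has volume $2^n(R+1)/(n-1)!>2^n$. By Minkowski's theorem it contains a nonzero integer point $u$. Necessarily $u_k\ne0$, and we may assume $\tau=u_k\ge1$.

Write $u=\tau v+\delta$. Then $\|\delta\|_1<1$ and $\|u\|_\infty\le R$. Moreover $u\cdot v\ge\tau-\|\delta\|_1>0$. By (5),
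$$u^THu=\lambda\tau\,u\cdot v+\delta^THu\le\lambda\tau\,u\cdot v+\|\delta\|_1\,u^THu.$$
Therefore
$$0\le(1-\|\delta\|_1)\,u^THu\le\lambda\tau\,u\cdot v\le0.$$
It follows that $\lambda=0$ and $u^THu=0$, and then $Hu=0$ by (5).

So $H$ has no negative eigenvalue. Moreover, no nonzero null vector $v$ is orthogonal to all integer null vectors with $\|u\|_\infty\le R$. These vectors therefore span the null space. □

**Theorem 4.3.** *For the class of integrally convex functions the following hold.*

(i) *The box spline $M_U$ is convexifying, in every dimension.*

(ii) *Every convexifying kernel has the form $M_T*\mu$, with $\mu$ a compactly supported distribution. If it is nonzero, its width is at least $3^{n-1}$.*

(iii) *If $n\le3$, then $M_T$ is convexifying.*

*Proof.* (i) Let $f$ be integrally convex and take $X=U$ in (3). If $0<\|u\|_\infty\le R$, then $u\pm e_j$ lies in $U\cup\{0\}$ and differs from $u$ and $-u$. Lemma 4.1 and (3) give $u^TH(u\pm e_j)\ge0$ for all $j$, which is (5). By Lemma 4.2, $H$ is positive semidefinite.

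(ii) By Lemmas 2.2 and 2.3, it is enough to show that $f=q_b+\varepsilon h_b$ is integrally convex for $b\in T$ and $\varepsilon\in\{0,1\}$. We may assume that $b=\sum_{i\in V}e_i$. Then $q_b$ is the sum of the squares of the linear forms
$$x_i-x_j\quad(i,j\in V,\ i<j),\qquad x_j\quad(j\notin V).$$
Let $d=y-x$ with $\|d\|_\infty=2$. To verify (1), it suffices to find integer points $z,z'$ with
$$z+z'=x+y,\qquad\|z-z'\|_\infty\le1,\qquad f(z)+f(z')\le f(x)+f(y).$$

Suppose first that $|\ell(d)|\le1$ for each of these forms $\ell$. Then $|d_i|=2$ for some $i\in V$. After interchanging $x$ and $y$ if necessary, we have $d_i\in\{1,2\}$ for all $i\in V$. Since $f$ has period $b$, we can take $z=x+b$ and $z'=y-b$.

Otherwise, choose $s\in\{0,1\}^n$ with $s\equiv d\pmod2$, and take $z=(x+y-s)/2$ and $z'=(x+y+s)/2$. For each form $\ell$ we have $|\ell(s)|\le1$ and $\ell(s)\equiv\ell(d)\pmod 2$. Hence $\ell(d)^2-\ell(s)^2$ is nonnegative, and it is at least $4$ for a form with $|\ell(d)|\ge2$. Thus
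$$q_b(x)+q_b(y)-q_b(z)-q_b(z')=\tfrac12\big(q_b(d)-q_b(s)\big)\ge2.$$
The corresponding expression for $h_b$ is at least $-2$, so (1) holds.

(iii) Take $X=T$ in (3). Lemma 4.1 gives, for $u\in T$,
$$u^THu\ge|(Hu)_j|\ \text{ if }u_j=0,\qquad u^THu\ge u_j(Hu)_j\ \text{ if }u_j\ne0.\tag{6}$$
In particular $u^THu\ge0$. This is clear if $u$ has a zero coordinate. Otherwise, summing (6) over $j$ gives $n\,u^THu\ge u^THu$.

Suppose that $Hv=\lambda v$ with $\lambda<0$ and $\|v\|_\infty=1$. Let $u\in T$ be a nearest integer point to $v$, and put $\delta=u-v$. Then $u\cdot v\ge1$ and $\|\delta\|_1\le(n-1)/2\le1$. Also $\delta_j=|\delta_j|u_j$ whenever $u_j\ne0$. By (6),
$$u^THu=\lambda\,u\cdot v+\delta^THu<\|\delta\|_1\,u^THu\le u^THu,$$
which is impossible. So $H$ is positive semidefinite. □

Thus for $n=3$ the smallest kernel has seven directions for lateral convexity and thirteen for integral convexity.

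**Example 4.4.** Let $n=3$ and $b=(1,1,0)$. The function
$$f(x)=(x_1-x_2)^2+x_3^2+h_b(x)$$
is integrally convex, by the proof of (ii). Its seven-direction spline $S_{M_P}f$ is not convex. Indeed, $q_b$ is $C$-laterally convex, so otherwise Lemmas 2.2 and 2.3 would show that $M_P*B_b$ divides $M_P$, which the supports forbid. In particular $f$ is not $C$-laterally convex. Unlike Example 4.2 of [14], it takes only finite values.

**Example 4.5.** The proof of (iii) does not extend to $n=4$. Let $H$ be the matrix of the form
$$Q(x)=x_1^2-2x_1(x_2+x_3+x_4)+2(x_2^2+x_3^2+x_4^2).$$
If $u_1=0$, then $Q(u)$ is twice the number of nonzero coordinates of $u\in T$. If $u_1=1$, then $Q(u)=1+4k$, where $k$ coordinates equal $-1$. From this one checks that $H$ satisfies (6). However, $Q(2,1,1,1)=-2$.

**Example 4.6.** Integral convexity cannot be weakened to convex extensibility in (i). For a primitive integer vector $b$, put $q(x)=|b|^2|x|^2-(b\cdot x)^2$. Both $q$ and $\max(q,1)$ are convex on $\mathbb R^n$, and the latter equals $q+h_b$ on $\mathbb Z^n$. By Lemmas 2.2 and 2.3, a nonzero kernel that is convexifying for all convex extensible functions would have width at least $\|b\|_\infty$ for every such $b$. So there is none.

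## 5. A characterization of the kernels up to differences

The spline $M_U$ has many more factors than $M_T$. We shall prove that none of the additional ones is forced. For this we need the full strength of integral convexity, and not only Lemma 4.1.

Put $K_r=[-r,r]^n$. Let $L_r(f)$ be the linear span of those $b\in T$ for which $D_bf$ is constant on $K_r\cap\mathbb Z^n$.

**Lemma 5.1.** *For each integer $r\ge1$ there is an integer $r'$, depending only on $r$ and $n$, with the following property. If $f$ is integrally convex, $u\in\mathbb Z^n$, and*
$$f(x-u)+f(x+u)=2f(x)\qquad\text{for all }x\in K_{r'}\cap\mathbb Z^n,$$
*then $u\in L_r(f)$.*

*Proof.* Define $r_0=r$, $r_{i+1}=r_i+n(r+r_i)+1$, and $r'=r_{n+1}$. The function $g=\operatorname{can}(f)$ is convex and polyhedral on $K_{r'}$. Call a *cell* any set of minimizers over $K_{r'}$ of a function $g(t)-p\cdot t$. The cells are polytopes that cover $K_{r'}$, and the relative boundary of a cell is a union of cells of smaller dimension. By the definition of the canonical extension, a cell meets each unit cube of $K_{r'}$ in the convex hull of some vertices of that cube.

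Let $d_i$ be the least dimension of a cell that meets $K_{r_i}$. Since $n\ge d_0\ge\dots\ge d_{n+1}\ge0$, there is an $i\le n$ with $d_i=d_{i+1}$. Let $G$ be a cell of dimension $d_i$ that meets $K_{r_i}$. It contains an integer point $x\in K_{r_i}$, and it has no relative boundary point in $K_{r_{i+1}}$. Hence
$$G\cap K_{r_{i+1}}=(x+L)\cap K_{r_{i+1}}$$
for a linear space $L$. By considering the unit cubes with vertex $x$, we see that $L$ is spanned by vectors in $T$.

The hypothesis implies that $g$ is affine on $[x-u,x+u]$. The function $g(t)-p\cdot t$ that defines $G$ is minimal at $x$, an interior point of $K_{r'}$, so it is constant on this segment. Thus $u\in L$.

It remains to show that $D_bf$ is constant on $K_r\cap\mathbb Z^n$ for each $b\in T\cap L$. Put $k=n(r+r_i)$. The points $x+mb$ with $|m|\le k+1$ lie in $G$, where $g$ is affine. So
$$D_bf(x-kb)=D_bf(x+kb).$$
Let $y\in K_r\cap\mathbb Z^n$. Since $\|y-x\|_1\le k$, each of the vectors $y-(x-kb)$ and $(x+kb)-y$ is a sum of $k$ vectors of the form $b$ or $b\pm e_j$. Lemma 4.1 now gives
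$$D_bf(x-kb)\le D_bf(y)\le D_bf(x+kb),$$
and the proof is complete. □

**Lemma 5.2.** *For each positive integer $N$ there are finitely many integrally convex functions $f_1,\dots,f_s$ on $\mathbb Z^n$ such that every integrally convex function agrees on $K_N\cap\mathbb Z^n$ with a nonnegative linear combination of them.*

*Proof.* The left side of (1) is the minimum of finitely many linear forms in the values of $f$. So the functions that are integrally convex on the box $K_N$ form a finite union of polyhedral cones. Choose finitely many generators for each of these cones.

Moriguchi and Murota [11] proved that the infimal convolution of an integrally convex function with a separable convex function is integrally convex. Hence, for large $\kappa$, a generator $f$ has the real-valued integrally convex extension
$$x\mapsto\min_{y\in K_N\cap\mathbb Z^n}\big(f(y)+\kappa\|x-y\|_1\big).$$
These extensions have the required property. □

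**Theorem 5.3.** *For every $n\geq2$, a function $\psi\in C_c^\infty(\mathbb R^n)$ is a difference of two kernels that are convexifying for the integrally convex functions if and only if $\psi=M_T*\rho$ for some $\rho\in C_c^\infty(\mathbb R^n)$. In that case the two kernels can be chosen smooth and nonnegative.*

*Proof.* Suppose that $\psi$ is such a difference. By the proof of Theorem 4.3 (ii) we have $\partial_b\Pi_b\psi=0$ for all $b\in T$, and Lemma 2.3 gives a smooth $\rho$.

Conversely, let $\psi=M_T*\rho$. For $t\in[0,1]^n$, let $A(f,t)$ be the Hessian of $S_\psi f$ at $t$. We shall dominate it by the Hessian of a convex function, in four steps.

(a) For $b\in T$, formula (2) gives
$$\partial_bS_\psi f(t)=\sum_xD_bf(x)\,\big(M_{T\setminus\{\pm b\}}*\rho\big)(t-x-b/2).$$
Choose $r$ so large that only points $x\in K_r$ contribute when $t$ is near $[0,1]^n$. The set $T\setminus\{\pm b\}$ contains a basis of $\mathbb Z^n$, so the integer translates of $M_{T\setminus\{\pm b\}}*\rho$ add up to a constant. If $D_bf$ is constant on $K_r\cap\mathbb Z^n$, then $\partial_bS_\psi f$ is therefore constant near $[0,1]^n$. Thus
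$$L_r(f)\subseteq\ker A(f,t),\qquad t\in[0,1]^n.$$

(b) Let $r'$ be given by Lemma 5.1. Choose a nonnegative $\eta\in C_c^\infty$ that is positive on so large a ball that, in (3) with $X=U$ and $t=0$, all the weights $w_{a,b}(-x)$ are positive for $x\in K_{r'+R}$. Let $H(f)$ be the Hessian of $S_{M_U*\eta}f$ at $0$.

Let $f$ be integrally convex. Then $H(f)$ satisfies (5). By Lemma 4.2 it is positive semidefinite, and its null space is spanned by integer vectors $u$ with $0<\|u\|_\infty\le R$. For such a vector, (3) and Lemma 4.1 show that $D_uD_{u\pm e_1}f$ vanishes on $K_{r'+R}\cap\mathbb Z^n$. For $x\in K_{r'}\cap\mathbb Z^n$ this gives
$$D_uf(x-u)=D_uf(x+e_1)=D_uf(x+u).$$
By Lemma 4.1, $D_uf(x)$ lies between the first and the last of these numbers. So $D_uf(x)=D_uf(x-u)$, and Lemma 5.1 gives $u\in L_r(f)$. Together with (a), this proves
$$\ker H(f)\subseteq\ker A(f,t),\qquad t\in[0,1]^n.$$

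(c) For a fixed $f$, the symmetric matrices $A(f,t)$ are bounded for $t\in[0,1]^n$. By (b), there is a constant $c_f>0$ such that $c_fH(f)+A(f,t)$ is positive semidefinite for all these $t$.

Both $H(f)$ and $A(f,t)$ are linear in $f$ and depend only on its values in a fixed box $K_N$. Let $c$ be the largest of the constants $c_{f_i}$ for the functions of Lemma 5.2. Then
$$cH(f)+A(f,t)\succeq0\tag{7}$$
for every integrally convex $f$ and every $t\in[0,1]^n$.

(d) Choose a nonnegative $\tilde\eta\in C_c^\infty$ such that $\tilde\eta(t+y)\ge\eta(y)$ for all $y\in\mathbb R^n$ and $t\in[0,1]^n$. Put $\Phi=c\,M_U*\tilde\eta$. By enlarging $\tilde\eta$ we may also arrange that $\Phi+\psi\ge0$.

For integrally convex $f$, the function $F=S_{M_U}f$ is convex by Theorem 4.3 (i). Hence $\Phi$ is convexifying. Also $F*(\tilde\eta(t+\cdot)-\eta)$ is convex for $t\in[0,1]^n$. Taking its Hessian at $0$, we see that the Hessian of $S_\Phi f$ at $t$ is at least $cH(f)$.

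By (7), the Hessian of $S_{\Phi+\psi}f$ is positive semidefinite on $[0,1]^n$. The same applies to all integer translates of $f$, so this Hessian is positive semidefinite everywhere. Thus $\Phi+\psi$ is convexifying, and $\psi=(\Phi+\psi)-\Phi$. □

**Corollary 5.4.** *The common zeros of the Fourier transforms of the kernels that are convexifying for the integrally convex functions are exactly the points $\zeta$ such that $b\cdot\zeta\in2\pi\mathbb Z\setminus\{0\}$ for some $b\in T$.*

*Proof.* These points are the zeros of
$$\widehat{M_T}(\zeta)=\prod_{\pm b\in T}\frac{\sin(b\cdot\zeta/2)}{b\cdot\zeta/2},$$
so they are common zeros by Theorem 4.3 (ii). For any other $\zeta$, apply Theorem 5.3 with a function $\rho$ such that $\hat\rho(\zeta)\ne0$. □

**Conclusion.** Among linear local rules that commute with integer translations, the real-valued $C$-laterally convex functions have a smallest substitute for the canonical extension, given by $M_P$. The real-valued integrally convex functions also admit such substitutes in every dimension, and $M_T$ is the greatest common factor of their kernels, in the sense of Theorem 4.3 (ii) and Theorem 5.3. For $n\le3$ it is itself convexifying. We do not know whether this is so for $n\ge4$, where we have only shown that the least width lies between $3^{n-1}$ and $\exp(O(n^2\log n))$. The standard facts about box splines used here can also be found in the short account [2].
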